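\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Time-optimal state transfer for two open qubits\\ can require infinitely many impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of impulses in a time-optimal protocol is a basic measure of how hard the protocol is to realize. Lokutsievskiy, Pechen and Zelikin proved that two impulses suffice for a decaying qubit steered from one state to another by a single unbounded coherent control. In this work we show that no such bound holds once the control has to serve three states or two qubits. For the same qubit and every $K$, we construct a simultaneous transfer of three states whose optimal controls need $K$ interior impulses. For $n\ge2$ uncoupled qubits with pairwise different decay rates and equal coupling to the control, we construct a state transfer in which every time-optimal control is an infinite train of spin echoes, and we find the law by which the echoes shrink. For an associated target set, limiting the pulse area to $A$ raises the minimal time by $e^{-\Theta(A)}$ if $n=2$, and by an amount between two negative powers of $A$ if $n\ge3$. The examples exist for all positive transition frequencies. They use short times and specially chosen targets.
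\end{abstract}

\section{Introduction}

A control field often acts on more than one quantum state at a time. In Nuclear Magnetic Resonance (NMR), one coil drives spins with different relaxation rates~\cite{Contrast,Pair}. In the generation of quantum channels, one pulse must send several input states to prescribed outputs~\cite{Kuklina}. When the field is strong, fast protocols contain impulses, that is, instantaneous rotations. It is then important to know whether their number can be bounded in advance.

For one state of one qubit the answer is known. Protocols with an impulse at each end were found for closed two-level systems in~\cite{Hegerfeldt}. Dissipative qubits with bounded controls were studied in~\cite{Sugny,Lapert,Lin}. For a decaying qubit with one unbounded control, the reachable set was estimated in~\cite{LP} and its boundary was determined in~\cite{ALP}. The time-optimal problem for this system was treated by Lokutsievskiy, Pechen and Zelikin~\cite{LPZ}. Their Theorem~1 states that the minimal time is attained by an analytic control supplemented by at most two impulses, at the initial and final moments.

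We ask how far this theorem can be extended. Consider $n$ qubits of the same kind, not interacting with each other and driven by a common control $u(t)\in\R$:
\begin{equation}\label{eq:master}
\frac{d\rho}{dt}=\sum_{j=1}^n\Big(-\frac i2\big[\omega_j\sigma_z^j+\kappa u(t)\sigma_x^j,\rho\big]
+\gamma_j\Big(L_j\rho L_j^\dagger-\frac12\{L_j^\dagger L_j,\rho\}\Big)\Big).
\end{equation}
Here $\omega_j>0$ are the frequencies, $\gamma_j>0$ are the decay rates, $\kappa>0$ is the coupling to the field, and $L_j=(\sigma^j_x+i\sigma^j_y)/2$. For $n=1$ this gives the Bloch equations of~\cite{LPZ}. Given a state $\rho^0$ and a closed set $M$, possibly a single point, the problem is to bring $\rho^0$ to $M$ in minimal time. We obtain the following.

\begin{itemize}
\item Let $n=1$. For every $K$ and all sufficiently small $T$, there is a simultaneous transfer of three states with minimal time $T$ for which the least number of interior impulses in an optimal control is exactly $K$ (Theorem~\ref{thm:three}).

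\item Let $n\ge2$ and let the $\gamma_j$ be pairwise different. For all sufficiently small $\varepsilon$ and $T$, there is a state transfer with minimal time $T$ in which \emph{every} optimal control has infinitely many impulses, all of angle close to $\pi$. They form spin echoes on consecutive intervals $(t_k;t_{k+1})$ with
\[
t_{k+1}-t_k=(1+o(1))\,\varepsilon\,(T-t_k)^{n-1}\qquad(\varepsilon,T\to0)
\]
(Theorem~\ref{thm:main}). So the minimal time is not attained by any finite measure $u$.

\item For the target set from which this example is built, controls of pulse area at most $A$ lose time $e^{-\Theta(A)}$ if $n=2$. If $n\ge3$, the loss lies between two negative powers of $A$ (Theorem~\ref{thm:area}).
\end{itemize}

Accumulation of switchings of a bounded optimal control is known as chattering, or the Fuller phenomenon~\cite{ZB}. The closest quantum example we know is due to Robin, Boscain, Sigalotti and Sugny~\cite{Robin}. It concerns a closed three-level system with a bounded control and an integral cost, and its switchings accumulate geometrically. In Fuller-type problems, the error caused by keeping finitely many switchings decreases exponentially~\cite{ZZ}. General upper bounds for regularization by total variation were obtained in~\cite{CGPT}. Our examples concern minimal time for the open system~\eqref{eq:master}, and the proofs do not use the Fuller model. For $n\ge3$, both the accumulation and the loss are polynomial.

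The targets are specially chosen, and we make no claim about generic ones. We do not determine whether the number of impulses is bounded for two states of one qubit. The two powers in Theorem~\ref{thm:area} do not match.

\section{Uncoupled open qubits driven by a common control}

Following~\cite{LPZ}, we take an angle as the new control; this is a form of the Goh transformation~\cite{Goh}. If $u$ is a finite measure, let $\theta(t)=\kappa u([0;t])$. The \emph{pulse area} of $u$ is its total variation multiplied by $\kappa$. We pass to the frame rotated by $\theta(t)$ about the axis $Ox$ and identify the plane $Oyz$ with $\mathbb C$ by $(y,z)\mapsto y+iz$. In this frame the laboratory axis $Oz$ has direction $w=ie^{-i\theta}$, and the Bloch vector of a qubit with parameters $\omega,\gamma$ obeys
\begin{equation}\label{eq:bloch}
\dot\rr=\omega\,w\times\rr-\frac\gamma2\big(\rr+\ip w\rr w\big)+\gamma w .
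\end{equation}
Here $\ip\cdot\cdot$ is the real scalar product.

From now on, a \emph{control} is any measurable function $w(t)\in\mathbb C$ with $|w|=1$, together with a final rotation about $Ox$. This class includes all integrable and all impulsive fields $u$. Free motion corresponds to constant $w$, and an impulse to a jump of $w$. Angles of impulses are understood modulo $2\pi$.

Our lower bounds on the time come from areas. Let $\NN$ be the vector product of two solutions of the linear part of~\eqref{eq:bloch}. Let $\rr$ solve~\eqref{eq:bloch}, and put $D=\ip\NN\rr$. The linear part has trace $-2\gamma$, so
\begin{equation}\label{eq:N}
\dot\NN=\omega\,w\times\NN-\frac{3\gamma}2\NN+\frac\gamma2\ip w\NN w,\qquad
\dot D=-2\gamma D+\gamma\ip w\NN .
\end{equation}
Consequently,
\begin{align}
\frac d{dt}\big(e^{3\gamma t}|\NN|^2\big)&=\gamma e^{3\gamma t}\ip w\NN^2,\label{eq:area}\\
\frac d{dt}\big(e^{3\gamma t}(|\NN|^2-D^2)\big)&=\gamma e^{3\gamma t}\big(\ip w\NN-D\big)^2.\label{eq:area2}
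\end{align}

Below, $C$ and the constants in $O(\cdot)$ depend only on $n$, $\omega_j$ and $\gamma_j$.

\section{Simultaneous transfer of three states of one qubit}

\begin{theorem}\label{thm:three}
Let $n=1$, $\omega,\gamma>0$ and $K\ge1$. Take the initial Bloch vectors
\[
\rr^1=(0,1,0),\qquad \rr^2=(0,0,1),\qquad \rr^3=(\tfrac12,\tfrac12,\tfrac12).
\]
For all sufficiently small $T>0$ there are three final states for which the minimal time of simultaneous transfer is $T$. It is attained by $K$ impulses inside $(0;T)$ with free motion between them. Every optimal control $w$ has at least $K$ discontinuities in $(0;T)$.
\end{theorem}

The optimal control is a variant of the Carr--Purcell train~\cite{CP}. The proof shows that the final states record the integral of a square, as in the classical obstruction to local controllability~\cite{Sussmann}.

\begin{proof}
Along the three trajectories put $\mathbf s=\rr^2-\rr^1$, $\NN=\mathbf s\times(\rr^3-\rr^1)$ and $D=\ip\NN{\rr^1}$. Initially $\NN=(0,\frac12,\frac12)$ and $D=\frac12$. By~\eqref{eq:area2},
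\begin{equation}\label{eq:tight}
|\NN(t)|^2-D(t)^2\ge\tfrac14e^{-3\gamma t},
\end{equation}
with equality exactly when $\ip w\NN=D$ almost everywhere on $[0;t]$. Call such controls \emph{tight}.

For a tight control, $D=\frac12e^{-\gamma t}$, and $\mathbf R=\NN/D$ satisfies $\dot{\mathbf R}=\omega w\times\mathbf R-\frac\gamma2(\mathbf R-w)$. In the laboratory basis $(\ee_x,\,w\times\ee_x,\,w)$ we have $\mathbf R=(x,y,1)$, where
\begin{equation}\label{eq:xy}
x^2+y^2=e^{-\gamma t},\qquad \dot x=-\omega y-\tfrac\gamma2x,\qquad x(0)=0.
\end{equation}

By~\eqref{eq:N}, free motion preserves the relation $\ip w\NN=D$, and it turns $x+iy$ with angular velocity $\omega$. The relation is also preserved by the impulse that takes $(x,y,1)$ to $(x,-y,1)$. Apply this impulse at the moments $(k-\frac12)T/K$, $k=1,\dots,K$, and take the resulting states at time $T$ as the final ones. Along this train $|x(t)|\le\omega\dist(t,\frac TK\mathbb Z)$, so
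\begin{equation}\label{eq:train}
x(T)=0,\qquad \int_0^Tx^2dt\le\frac{\omega^2T^3}{12K^2}.
\end{equation}
By~\eqref{eq:tight} the train is optimal. Every other optimal control is tight and has $x(T)=0$.

For a tight control, write $\mathbf s=(s_1,s_2,s_3)$ in the laboratory basis and put $\mu=\ip{\ee_x}{\mathbf R\times\mathbf s}=ys_3-s_2$. The functions $s_1$ and $\mu=2+O(T)$ are Lipschitz and are not changed by impulses. They satisfy
\[
\dot s_1=-\omega s_2-\tfrac\gamma2s_1,\qquad \dot\mu=(\omega x-\gamma y)s_3-\omega s_1-\tfrac\gamma2\mu .
\]
Since $\mathbf s\perp\mathbf R$, we have $(1+y^2)s_2=-\mu-xys_1$ and $(1+y^2)s_3=y\mu-xs_1$. Hence $\chi=s_1/\mu$ obeys
\[
\dot\chi=\frac{\omega+\omega(1+e^{-\gamma t})\chi^2+\gamma y^2\chi-\gamma xy\chi^2}{1+y^2},\qquad\chi(0)=0.
\]
Put $\xi=x^2$. By~\eqref{eq:xy}, $y^2=e^{-\gamma t}-\xi$ and $-2\omega xy=\dot\xi+\gamma\xi$. The equation therefore has the form
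\[
\dot\chi=f_0(t,\chi,\xi)+\chi^2f_1(t,\xi)\,\dot\xi,
\]
with $f_0,f_1$ smooth near the origin and $\partial_\xi f_0(0,0,0)=\omega/4$. Let $\chi_0$ be the solution for $\xi\equiv0$. For some uniformly bounded function $c(t)$,
\[
\frac d{dt}(\chi-\chi_0)=c(t)(\chi-\chi_0)+\big(\tfrac\omega4+O(T)\big)\xi+\chi^2f_1\dot\xi .
\]
Solve this linear equation and integrate the last term by parts. The function $\chi^2f_1\exp\int_t^Tc$ has derivative $O(T)$, because $\chi=O(T)$. If $x(T)=0$, there are no boundary terms, and
\[
\chi(T)-\chi_0(T)=\big(\tfrac\omega4+O(T)\big)\int_0^Tx^2dt .
\]
The left side is determined by the final states. So every optimal control satisfies the inequality in~\eqref{eq:train} up to a factor $1+O(T)$.

Suppose that an optimal $w$ has $K'<\infty$ discontinuities, which cut $(0;T)$ into intervals of lengths $\tau_0,\dots,\tau_{K'}$. On each interval $y$ is continuous and $|y|=1+O(T)$. Thus $x$ is monotone there, with $|\dot x|=\omega(1+O(T))$. As $x(0)=x(T)=0$, we get $K'\ge1$ and
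\[
\int_0^Tx^2dt\ge(1-CT)\,\omega^2\Big(\frac{\tau_0^3+\tau_{K'}^3}3+\sum_{0<l<K'}\frac{\tau_l^3}{12}\Big)\ge(1-CT)\frac{\omega^2T^3}{12K'^2}.
\]
The last step uses $4(\tau_0^3+\tau_{K'}^3)\ge(\tau_0+\tau_{K'})^3$ and convexity. Hence $K'\ge(1-CT)K$, which gives $K'\ge K$ for small $T$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:three} can also be read as a statement about one state. It describes the transfer of $\frac13\sum_{l=1}^3\rho_l\otimes\rho'_l$, where the $\rho_l$ are the three given states and the $\rho_l'$ are linearly independent states of an idle reference qubit.
\end{remark}

\section{Auxiliary control problem for trains of echoes}\label{sec:aux}

For the rest of the paper, $n\ge2$ and $\gamma_1>\dots>\gamma_n>0$. The construction has two small positive parameters, $\varepsilon$ and $T$. The symbol $o(1)$ denotes a quantity tending to zero as $\varepsilon,T\to0$, uniformly over all controls, moments of time and indices involved. Put
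\[
m=n-1,\quad \Gamma=\gamma_1+\gamma_2,\quad H=\frac{\gamma_1-\gamma_2}{32},\quad
\lambda=\frac{H\Gamma^2}{24},\quad \ell(t)=\varepsilon(T-t)^m .
\]
The initial state is the separable state
\begin{equation}\label{eq:rho0}
\rho^0=2^{-n}\big(\mathbb I+\tfrac38\sigma_y^1\sigma_y^2+\tfrac18\sigma_z^1\sigma_z^2\big).
\end{equation}

We follow the Bloch vectors $\rr_j$ and the covariance matrix $Q$ of the first two qubits,
\[
Q_{kl}=\operatorname{tr}(\rho\,\sigma_k^1\sigma_l^2)-(\rr_1)_k(\rr_2)_l,\qquad k,l\in\{x,y,z\}.
\]
Its $yz$ block is denoted by $Q_\perp$. Initially $\rr_j=0$. The evolution is a tensor product of one-qubit channels. So, if $X_j(t)$ is the propagator of the linear part of~\eqref{eq:bloch} for qubit $j$, then
\begin{equation}\label{eq:Q}
Q(t)=X_1(t)\operatorname{diag}(0,\tfrac38,\tfrac18)\,X_2(t)^{\top}.
\end{equation}

For $v\in\mathbb C$ define a symmetric real operator on $\mathbb C$ by $B_v\zeta=(3\zeta+v\bar\zeta)/4$. With $W(t)=\int_0^tw$ and $v=w^2$, equation~\eqref{eq:bloch} becomes
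\begin{equation}\label{eq:relaxed}
\dot\rr=\omega\,\dot W\times\rr-\gamma\big(\tfrac12\oplus B_v\big)\rr+\gamma\dot W .
\end{equation}
This equation makes sense for any $1$-Lipschitz $W$ with $W(0)=0$ and any measurable $v$ with $|v|\le1$. Its affine propagators for two such pairs differ by at most
\begin{equation}\label{eq:lip}
C\big(\|W-W'\|_\infty+\|v-v'\|_1\big).
\end{equation}
To see this, apply Duhamel's formula and integrate the term containing $\dot W-\dot W'$ by parts.

We say that $(W,v)$ is an \emph{echo} on an interval $I$, with unit direction $w_I$, if $W$ vanishes at the ends of $I$ and
\[
W\in\R w_I,\quad v=w_I^2\qquad\text{on }I.
\]
It is a \emph{Hahn echo}~\cite{Hahn} if $W(t)=\dist(t,\partial I)\,w_I$. A Hahn echo is produced by an actual control, namely free motion with a $\pi$-impulse at the midpoint.

Let $\E$ be the set of pairs with $W(T)=0$ which are echoes on every component of $\{W\ne0\}$. On $\{W=0\}$ the function $v$ is subject only to $|v|\le1$. Let $\E_N\subset\E$ consist of the pairs for which $[0;T]$ can be partitioned into at most $N$ echoes.

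\begin{lemma}\label{lem:echo}
Let $(W,v)\in\E$, and let $a,b,y_j\in\mathbb C$ solve
\begin{equation}\label{eq:aux}
\begin{gathered}
\dot a=-\tfrac14(\gamma_1v\bar b+\gamma_2\bar vb),\qquad
\dot b=-\tfrac14v(\gamma_1\bar a+\gamma_2a),\qquad
\dot y_j=-\gamma_jB_vy_j+W,\\
a(0)=\tfrac14,\qquad b(0)=\tfrac18,\qquad y_j(0)=0.
\end{gathered}
\end{equation}
Then at time $T$
\[
Q=0\oplus Q_\perp,\qquad Q_\perp\zeta=e^{-3\Gamma T/4}(a\zeta+b\bar\zeta),\qquad
\det Q_\perp=\tfrac3{64}e^{-3\Gamma T/2},\qquad \rr_j=-\gamma_j^2y_j .
\]
\end{lemma}

\begin{proof}
Let $P(t)$ be the rotation with rotation vector $\omega_jW(t)$. On an echo its axis is fixed, and on $\{W=0\}$ we have $\dot W=0$ almost everywhere. Hence, almost everywhere, $\dot P\rr=\omega_j\dot W\times P\rr$, $P\dot W=\dot W$, and $P$ commutes with $\frac12\oplus B_v$. So $P^{-1}\rr$ solves~\eqref{eq:relaxed} with $\omega=0$. As $P(0)=P(T)=\mathbb I$, we may put $\omega_j=0$.

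Let $Y_j(t,s)$ be the propagator of $\dot\zeta=-\gamma_jB_v\zeta$. Now $X_j(t)=e^{-\gamma_jt/2}\oplus Y_j(t,0)$, and the formula for the determinant follows from $\operatorname{tr}B_v=\frac32$. By~\eqref{eq:Q}, the operator $Z=e^{3\Gamma t/4}Q_\perp$ satisfies $\dot Z=-\frac14(\gamma_1SZ+\gamma_2ZS)$, where $S\zeta=v\bar\zeta$. For $Z\zeta=a\zeta+b\bar\zeta$ these are the first two equations in~\eqref{eq:aux}. Finally, $B_vW=W$, so integration by parts gives
\[
\rr_j(T)=\gamma_j\int_0^TY_j(T,t)\dot W\,dt=-\gamma_j^2\int_0^TY_j(T,t)W\,dt=-\gamma_j^2y_j(T).\qedhere
\]
\end{proof}

Put $d_j=m!/\prod_{l\ne j}(\gamma_l-\gamma_j)$. These are the coefficients of a divided difference, so
\begin{equation}\label{eq:divided}
\sum_jd_j(-\gamma_j)^l=0\quad(0\le l<m),\qquad \sum_jd_j(-\gamma_j)^m=m!\,.
\end{equation}
The auxiliary problem for system~\eqref{eq:aux} is
\begin{equation}\label{eq:J}
J(W,v)=\im a(T)+8\lambda\varepsilon\Big|\sum_jd_jy_j(T)\Big|\to\max,\qquad (W,v)\in\E .
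\end{equation}

Both $\E$ and $\E_N$ are compact with respect to uniform convergence of $W$ and weak-$*$ convergence of $v$. For $\E$, note that on a segment where the limit $W$ does not vanish, the approximating pairs eventually have constant directions, and the squares of these directions converge. For $\E_N$, pass to the limit in the partition points and directions. The functional $J$ is continuous, because~\eqref{eq:aux} is affine in $(W,v)$. Hence the maxima
\[
J^*=\max_{\E}J,\qquad J_N=\max_{\E_N}J
\]
are attained.

\begin{remark}
The idea behind~\eqref{eq:J} is as follows. The first term is largest when $v$ turns continuously, with angular velocity close to $\Gamma$. An echo of length $\tau$ freezes $v$, which costs about $\lambda\tau^3$. The second term pays about $2\lambda\ell(t)\tau^2$ for the same echo. The profit per unit time is largest at $\tau=\ell(t)$. Since $\int_0^Tdt/\ell(t)=\infty$, infinitely many such echoes are needed to fill $[0;T]$.
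\end{remark}

\section{Structure of the optimal control in the auxiliary problem}

\begin{proposition}\label{prop:structure}
Let $\varepsilon$ and $T$ be sufficiently small. Every solution of~\eqref{eq:J} consists of Hahn echoes on intervals $(t_k;t_{k+1})$, where
\begin{equation}\label{eq:law}
0=t_0<t_1<\dots,\qquad t_k\to T,\qquad t_{k+1}-t_k=(1+o(1))\,\varepsilon(T-t_k)^{n-1}.
\end{equation}
Their directions are $w_0+o(1)$, where $w_0$ is a square root of $-i$ independent of $k$.
\end{proposition}

We prove this in Appendix~\ref{app:structure}. By~\eqref{eq:law}, $T-t_k$ decreases geometrically for $n=2$. For $n\ge3$, the increments of $(T-t_k)^{2-n}$ are $(1+o(1))(n-2)\varepsilon$, so $T-t_k$ has order $k^{-1/(n-2)}$ as $k\to\infty$.

\begin{proposition}\label{prop:finite}
Fix sufficiently small $\varepsilon$ and $T$. There are $c_1,c_2>0$, depending on them and on the system, such that for all large $N$
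\[
e^{-c_1N}\le J^*-J_N\le e^{-c_2N}\quad(n=2),\qquad
c_1N^{-\alpha}\le J^*-J_N\le c_2N^{-\alpha}\quad(n\ge3),
\]
where $\alpha=\frac{2n-1}{n-2}$. The upper bounds are achieved by partitions of $[0;T]$ into at most $N$ Hahn echoes.
\end{proposition}

We prove this in Appendix~\ref{app:finite}.

\section{Passage from the auxiliary problem to the time-optimal problem}

For a state $\rho$ put
\[
F(\rho)=\tfrac12e^{3\Gamma T/4}(Q_{zy}-Q_{yz})+8\lambda\varepsilon\Big|\sum_jd_j\gamma_j^{-2}\rr_j\Big|.
\]
By Lemma~\ref{lem:echo}, at the endpoint of a pair $(W,v)\in\E$ this expression equals $J(W,v)$. Define the closed target set
\begin{equation}\label{eq:M}
M=\big\{\rho:\ Q=0\oplus Q_\perp,\quad|\det Q_\perp|\le\tfrac3{64}e^{-3\Gamma T/2},\quad F(\rho)\ge J^*\big\}.
\end{equation}
It is invariant under common rotations of the qubits about $Ox$, so the final rotation plays no role in reaching it.

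\begin{theorem}\label{thm:main}
Consider~\eqref{eq:master} with $n\ge2$, $\omega_j>0$ and $\gamma_1>\dots>\gamma_n>0$. Let $\varepsilon$ and $T$ be sufficiently small. The minimal time of transfer from the state~\eqref{eq:rho0} to the set~\eqref{eq:M} equals $T$ and is attained.

On $(0;T)$, every optimal control consists of impulses only. There is a sequence $t_k$ satisfying~\eqref{eq:law} such that these are impulses of angle $\pi+o(1)$ at the moments $t_k$, $k\ge1$, and impulses of angle $\pi$ at the moments $(t_k+t_{k+1})/2$, $k\ge0$. In particular, no optimal control has finite pulse area.

The same statements hold for the state-to-state transfer from $\rho^0$ to the final state $\rho^1$ of any of these controls.
\end{theorem}

In~\cite{LPZ}, interior impulses are excluded by showing that an optimal Bloch vector avoids the axis $Ox$. Here the relevant vector is the normal $\NN$, and it is forced to return to that axis infinitely often. We first show that nearly optimal controls almost satisfy the conditions defining $\E$.

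\begin{lemma}\label{lem:rigid}
If a control $w$ steers $\rho^0$ to $M$ in time $T+\delta$, then $\delta\ge0$. If also $\delta\le T$, then $W=\int_0^tw$ satisfies
\begin{equation}\label{eq:rigid}
|W(T)|+\int_0^T|W\times w|\,dt\le C\sqrt\delta .
\end{equation}
\end{lemma}

\begin{proof}
Put $\mathbf n_j=e^{3\gamma_jt/2}\,X_j\ee_y\times X_j\ee_z$. By~\eqref{eq:area}, $|\mathbf n_j(t)|^2=1+\gamma_j\int_0^t\ip w{\mathbf n_j}^2$. The cofactor matrix is multiplicative, so~\eqref{eq:Q} gives
\[
\cof Q(t)=\tfrac3{64}e^{-3\Gamma t/2}\,\mathbf n_1\mathbf n_2^{\top}.
\]
On $M$ we have $\cof Q=(\det Q_\perp)\,\ee_x\ee_x^{\top}$. Thus at the final moment $\mathbf n_1\parallel\ee_x$ and $1\le|\mathbf n_1||\mathbf n_2|\le e^{3\Gamma\delta/2}$. Hence $\delta\ge0$.

Let $\delta\le T$, and put $\xi=\ip w{\mathbf n_1}$. Then $\int_0^{T+\delta}\xi^2\le C\delta$, and $|\mathbf n_1|^2=1+O(\delta)$ throughout the motion. Write $\mathbf n_1=(n_x,\zeta)\in\R\oplus\mathbb C$ and $U=i\zeta/\omega_1$. Since $w\times\ee_x=-iw$, equation~\eqref{eq:N} yields
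\[
\dot U=n_xw+O(|\xi|),\qquad |U\times w|=|\xi|/\omega_1,\qquad n_x=\sqrt{1-\omega_1^2|U|^2}+O(\delta).
\]
Moreover, $U=O(T)$ and $U(0)=U(T+\delta)=0$.

The map $\Phi(U)=\dfrac{\arcsin(\omega_1|U|)}{\omega_1|U|}\,U$ is smooth near $0$. At a point of the line $\R w$, its derivative in the direction $w$ is $w/\sqrt{1-\omega_1^2|U|^2}$. As $U$ lies at distance $O(|\xi|)$ from this line,
\[
\frac d{dt}\Phi(U)=w+O(|\xi|+\delta).
\]
So $|W-\Phi(U)|\le C\sqrt\delta$. Together with $|\Phi(U)\times w|\le C|\xi|$ and $U(T+\delta)=0$, this proves~\eqref{eq:rigid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:structure}, a solution of~\eqref{eq:J} has $|\dot W|=1$ and $v=\dot W^2$ almost everywhere. So it comes from the control $w=\dot W$, which reaches $M$ at time $T$ by Lemma~\ref{lem:echo}. By Lemma~\ref{lem:rigid}, no control is faster.

Now let $w$ be any optimal control. By~\eqref{eq:rigid}, $W(T)=0$ and $W\times\dot W=0$ almost everywhere. Hence $W/|W|$ is constant on each component of $\{W\neq0\}$, and $(W,w^2)\in\E$. The condition $F\ge J^*$ shows that this pair solves~\eqref{eq:J}. By Proposition~\ref{prop:structure}, $w$ is a constant $w_0+o(1)$ on the first half of each interval $(t_k;t_{k+1})$, and the opposite constant on the second half. This is the stated train of impulses.

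Finally, $\rho^1$ lies in $M$ and is reached at time $T$. So every optimal control for $\rho^1$ is optimal for $M$.
\end{proof}

\begin{remark}
Initial correlations can be traded for extra qubits. Take three copies of each of two qubits with $\gamma_1>\gamma_2$, and prepare the copies in a product state with Bloch vectors $0$, $\ee_y$, $\ee_z$. Their final states determine $\rr_1$, $\rr_2$ and the matrix~\eqref{eq:Q}. Hence the conclusions of Theorem~\ref{thm:main} for $n=2$ also hold for a transfer between two product states of six qubits.
\end{remark}

\section{Estimation of the minimal time under a bound on the pulse area}

\begin{theorem}\label{thm:area}
Under the assumptions of Theorem~\ref{thm:main}, fix sufficiently small $\varepsilon$ and $T$. Let $T(A)$ be the infimum of the times in which $\rho^0$ can be steered to $M$ by a control of pulse area at most $A$. There are $c_1,c_2>0$, depending on $\varepsilon$, $T$ and the system, such that for all large $A$
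\begin{align*}
e^{-c_1A}&\le T(A)-T\le e^{-c_2A}&&\text{if }n=2,\\
c_1A^{-6(\alpha+1)}&\le T(A)-T\le c_2A^{-\alpha}&&\text{if }n\ge3,\quad\alpha=\tfrac{2n-1}{n-2}.
\end{align*}
The lower bounds also hold for the point target $\rho^1$.
\end{theorem}

The lower bounds cover smooth pulses of any shape as well as impulses.

\begin{proof}
For the upper bounds, take the train of at most $N$ Hahn echoes from Proposition~\ref{prop:finite}, with value $J$. Append one more Hahn echo, of length $\delta\le T$, with $v=-i$. On it, \eqref{eq:aux} gives $\im\dot a=H+O(T)$, while $\im a$ and $\dot y_j$ are $O(T)$. By Lemma~\ref{lem:echo}, applied on $[0;T+\delta]$, the final state satisfies the first two conditions in~\eqref{eq:M}, and
\[
F=e^{-3\Gamma\delta/4}\im a(T+\delta)+8\lambda\varepsilon\Big|\sum_jd_jy_j(T+\delta)\Big|\ge J+\tfrac12H\delta .
\]
So $M$ is reached for $\delta=2(J^*-J)/H$. The pulse area is at most $2\pi(N+1)$, and the upper bounds follow.

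For the lower bounds, let a control $w$ of area at most $A$, $A\ge1$, reach $M$ at time $T+\delta$. By Theorem~\ref{thm:main}, $\delta>0$, and we may assume $\delta\le T$. Denote the right side of~\eqref{eq:rigid} by $s^3$; then $s<1$. We approximate $(W,w^2)$ by a pair with $O(A)$ echoes.

Cut $[0;T]$ at no more than $A$ points so that the variation of $\theta$ inside each piece is at most $1$. On each piece, the projection of $W$ on some fixed direction grows with speed at least $\cos1>\frac12$. Hence the set $\{|W|\le2s\}$ has measure at most $8s(A+1)$.

Call a component of $\{|W|>s\}$ \emph{large} if $|W|$ exceeds $2s$ somewhere on it. Since $|W(T)|\le s^3$, we have $|W|=s$ at both its ends, and its length exceeds $2s$. By~\eqref{eq:rigid}, the variation of $\arg W$ on it is at most $s^3/s^2=s$. So the values of $W$ at its ends differ by at most $s^2$. If it lay within one piece, they would differ by at least $s$. Therefore each large component contains a cut point, and there are at most $A$ of them.

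On each large component $I$, choose a value $w_I$ of $W/|W|$ and put $W'=(|W|-s)w_I$, $v'=w_I^2$. Elsewhere put $W'=0$, $v'=1$. Then $(W',v')\in\E_N$ with $N=\lfloor2A+1\rfloor$, and $\|W-W'\|_\infty\le2s$. On large components,
\[
|w^2-v'|\le2|W\times w|/s+2s,
\]
and their complement lies in $\{|W|\le2s\}$. Thus $\|w^2-v'\|_1\le CAs$. The propagators change by $O(\delta)$ between the moments $T$ and $T+\delta$. By~\eqref{eq:lip},
\[
J^*\le F(\rho(T+\delta))\le J(W',v')+CAs+C\delta\le J_N+CA\delta^{1/6}.
\]
Hence $\delta\ge\big((J^*-J_N)/(CA)\big)^6$, and Proposition~\ref{prop:finite} gives the lower bounds. They apply to $\rho^1$ because $\rho^1\in M$.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:structure}}\label{app:structure}

We begin with estimates for a maximizer $(W,v)$ of $J$ over either $\E$ or $\E_N$. They are uniform in $N$, and the second case is needed in Appendix~\ref{app:finite}. The echoes of the maximizer are the components of $\{W\ne0\}$ in the first case, and the intervals of its partition in the second.

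Choose a unit vector $\eta$ with $|\sum d_jy_j(T)|=\ip\eta{\sum d_jy_j(T)}$. The adjoint variables of~\eqref{eq:aux} are given by
\[
\dot p_a=\tfrac14(\gamma_1v\bar p_b+\gamma_2\bar vp_b),\quad
\dot p_b=\tfrac14v(\gamma_1\bar p_a+\gamma_2p_a),\quad p_a(T)=i,\quad p_b(T)=0,
\]
and $p_j(t)=8\lambda\varepsilon d_jY_j(T,t)^{\top}\eta$. The part of the Pontryagin function that depends on the control is $\ip hv+\ip gW$, where
\[
h=-\frac14\Big(b(\gamma_1p_a+\gamma_2\bar p_a)+p_b(\gamma_1a+\gamma_2\bar a)+\sum_j\gamma_jp_jy_j\Big),\qquad g=\sum_jp_j .
\]

For any $(W',v')\in\E$,
\begin{equation}\label{eq:inc}
J(W',v')-J(W,v)\ge\int_0^T\!\big(\ip h{v'-v}+\ip g{W'-W}\big)dt-C\big(\|v'-v\|_1^2+\|W'-W\|_1^2\big).
\end{equation}
Indeed, bound the modulus in $J(W',v')$ from below by the scalar product with $\eta$. Write~\eqref{eq:aux} as $\dot q=\mathcal A(v)q+\mathcal BW$, with $\mathcal A$ affine, and let $p$ be the adjoint vector. Then
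\[
\frac d{dt}\ip p{q'-q}=\ip p{(\mathcal A(v')-\mathcal A(v))q'}+\ip g{W'-W}.
\]
By Gronwall's inequality, $|q'-q|\le C(\|v'-v\|_1+\|W'-W\|_1)$. Replacing $q'$ by $q$ on the right gives~\eqref{eq:inc}. If $v'=v$, the remainder is absent.

\begin{lemma}\label{lem:costate}
The vector $\eta$ and a square root $w_0$ of $-i$ can be chosen so that
\[
h=-iH+o(1),\qquad\frac d{dt}\arg h=\Gamma+o(1),\qquad g(t)=8\lambda\ell(t)\big(w_0+o(1)\big).
\]
\end{lemma}

\begin{proof}
Up to errors $O(T)$, we have $a=\frac14$, $b=\frac18$, $p_a=i$, $\dot b=-\Gamma v/16$ and $\dot p_b=-8iHv$. The quantities $p_b$, $\dot p_a$, $y_j$ and $\dot y_j$ are $O(T)$. Therefore, with $v_0=-i$,
\[
h=Hv_0+O(T),\qquad\dot h=iH\Gamma v+O(T).
\]

For $\mu>0$, the set $E=\{|v-v_0|>\mu\}$ consists of whole echoes and a part of $\{W=0\}$. Replacing $(W,v)$ by $(0,v_0)$ on $E$ keeps the pair in its class. Since $\ip{v_0}{v_0-v}\ge\frac12|v-v_0|^2$, inequality~\eqref{eq:inc} gives $0\ge(\frac12H\mu^2-CT)|E|$. So $v=v_0+O(\sqrt T)$ almost everywhere, and the first two claims follow.

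Put $\mathcal K(t)=\sum_jd_jY_j(T,t)$, so that
\[
\sum_jd_jy_j(T)=\int_0^T\mathcal KW\,dt,\qquad g=8\lambda\varepsilon\mathcal K^{\top}\eta .
\]
Expand $Y_j(T,t)$ in its Dyson series in powers of $-\gamma_j$. By~\eqref{eq:divided}, the terms of order less than $m$ cancel, and
\[
\mathcal K(t)=(T-t)^m\big(B_{v_0}^m+o(1)\big).
\]
Fix a square root $w_0$ of $v_0$; then $B_{v_0}w_0=w_0$. On each echo write $W=\phi\,w_I$, with $\phi$ real and $w_I=w_0+o(1)$. Put $\Sigma=\int_0^T(T-t)^m|W|\,dt$.

If $\Sigma=0$, take $\eta=w_0$. Otherwise, note that the component of $\int\mathcal KW$ orthogonal to $w_0$ is $o(\Sigma)$. Replacing $\phi$ by $|\phi|$ preserves the class and $a(T)$, and makes $|\int\mathcal KW|$ equal to $(1+o(1))\Sigma$. By maximality, $|\int\mathcal KW|\ge(1-o(1))\Sigma$ for the original pair. Hence $\eta=\pm w_0+o(1)$, and we choose the sign of $w_0$ accordingly. This gives the formula for $g$.
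\end{proof}

Put $\nu=h/|h|$. Define the \emph{cost} and the \emph{gain} of a pair $(W',v')$ on a set $E$ by
\[
D_E(v')=\int_E\big(|h|-\ip h{v'}\big)dt\ \ge\ \frac12\int_E|h|\,|v'-\nu|^2dt,\qquad G_E(W')=\int_E\ip g{W'}\,dt .
\]
The inequality is an equality if $|v'|=1$.

Consider an echo of $(W',v')$ on $I=(t;t+\tau)$, with midpoint $c_I$, and put $\beta_I=|w_I^2-\nu(c_I)|$. By Lemma~\ref{lem:costate}, $\nu(s)=\nu(c_I)\big(1+i\Gamma(s-c_I)\big)+o(\tau)$ on $I$. The function $s-c_I$ is orthogonal to constants in $L_2(I)$, and $|W'(s)|\le\dist(s,\partial I)$. Hence
\begin{equation}\label{eq:DG}
D_I=(1+o(1))\big(\lambda\tau^3+\tfrac12H\tau\beta_I^2\big),\qquad G_I\le(2+o(1))\,\lambda\ell(t)\tau^2 .
\end{equation}
The \emph{standard echo} on $I$ is the Hahn echo with $w_I^2=\nu(c_I)$ and $w_I=w_0+o(1)$. For it,
\begin{equation}\label{eq:standard}
D_I=(1+o(1))\,\lambda\tau^3,\qquad G_I\ge(2-o(1))\,\lambda\ell(t+\tau)\tau^2 .
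\end{equation}
The pair $(0,\nu)$ has zero cost and zero gain.

\begin{lemma}\label{lem:compare}
Let $(W',v')\in\E$ coincide with $(W,v)$ outside a finite union $E$ of intervals at whose ends $W=W'=0$. Then
\[
J(W',v')-J(W,v)\ge\big[G_E(W')-(1+CT)D_E(v')\big]-\big[G_E(W)-(1-CT)D_E(v)\big].
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\|v'-v\|_1^2\le CT\big(D_E(v)+D_E(v')\big)$. Summing over the components $I\subset E$ of $\{W\neq0\}$ and using~\eqref{eq:DG}, we also get
\[
\Big(\int_E|W|\Big)^2\le T\int_E|W|^2\le T\sum_I|I|^3\le CT\,D_E(v).
\]
The same holds for $(W',v')$. Substitute these bounds into~\eqref{eq:inc}.
\end{proof}

From now on, $(W,v)$ maximizes $J$ over $\E$.

\medskip\noindent\emph{Step 1. Every echo is a Hahn echo.}
On an echo write $W=\phi\,w_I$ with $w_I=w_0+o(1)$. By Lemma~\ref{lem:costate}, $\ip g{w_I}>0$ for $t<T$. Apply~\eqref{eq:inc} with $v'=v$. It shows that replacing $\phi$ by $\dist(\cdot,\partial I)$ strictly increases $J$, unless the two functions coincide.

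\medskip\noindent\emph{Step 2. An upper bound on the lengths.}
Replace an echo on $(t;t+\tau)$ by $(0,\nu)$. Lemma~\ref{lem:compare} and~\eqref{eq:DG} give $(1-o(1))\tau^3\le(2+o(1))\ell(t)\tau^2$. So
\[
\tau\le3\ell(t)\le3\varepsilon(T-t).
\]
In particular, no echo ends at $T$.

\medskip\noindent\emph{Step 3. Echoes of length close to $\ell$ fill most of the time.}
Let $t<T$ be a zero of $W$, write $\ell=\ell(t)$, and fix an integer $L\ge1$. For small $\varepsilon$, Step~2 provides a zero $t'\in[t+L\ell;\,t+(L+3)\ell]$. On $E=[t;t']$ the function $\ell(\cdot)$ equals $(1+o(1))\ell$.

Replace the pair on $E$ by $L$ standard echoes of equal length $\tau_*$, so that $|\tau_*-\ell|\le3\ell/L$. We use the identity $2\ell\tau^2-\tau^3=\tau\big(\ell^2-(\tau-\ell)^2\big)$. By~\eqref{eq:standard}, the first bracket in Lemma~\ref{lem:compare} is at least
\[
\lambda\ell^2|E|-36\lambda\ell^3/L-o(\ell^3).
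\]
By~\eqref{eq:DG}, the second bracket is at most
\[
\sum_{I\subset E}|I|\Big(\lambda\ell^2-\lambda(|I|-\ell)^2-\tfrac13H\beta_I^2\Big)+o(\ell^3),
\]
where $I$ runs over the echoes of $(W,v)$. By maximality, the first bracket does not exceed the second. Dropping nonnegative terms, we obtain
\begin{equation}\label{eq:packing}
\lambda\ell^2\,\big|\{W=0\}\cap[t;t+\ell]\big|+\sum_I|I|\Big(\lambda(|I|-\ell)^2+\tfrac13H\beta_I^2\Big)\le\Big(\frac{36\lambda}L+o(1)\Big)\ell^3,
\end{equation}
where the sum is now over the echoes starting in $[t;t+\ell)$. The left side does not depend on $L$. Letting first $\varepsilon,T\to0$ and then $L\to\infty$ shows that it is $o(\ell^3)$.

Call an echo on $(s;s+\tau)$ \emph{long} if $\tau\ge\ell(s)/2$. Taking $t=s$ in~\eqref{eq:packing}, we see that every long echo has
\begin{equation}\label{eq:long}
\tau=(1+o(1))\ell(s),\qquad\beta_I=o(\ell(s)).
\end{equation}
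For an arbitrary zero $t<T$, the zeros of $W$ and the echoes that are not long occupy only a part of $[t;t+\ell]$ of measure $o(\ell)$. So a long echo starts in $[t;\,t+o(\ell)]$.

The right end of every echo is a zero less than $T$, and long echoes cannot accumulate before $T$. They therefore form an infinite sequence tending to $T$. Each gap between consecutive long echoes, and the gap before the first one, has length $o(\ell)$.

\medskip\noindent\emph{Step 4. There are no gaps.}
Suppose a gap $I'$ of length $\tau'>0$ adjoins a long echo $I$ of length $\tau$. Let $\ell$ be the value of $\ell(\cdot)$ at the left end of $I$, so that $\tau'=o(\ell)$. Replace the pair on $I\cup I'$ by one Hahn echo with direction $w_I$.

The area under the graph of $\dist(\cdot,\partial I)$ grows by $\big((\tau+\tau')^2-\tau^2\big)/4\ge\tau\tau'/2$, and the new graph lies above the old one. The old gain on $I'$ is $O(\ell\tau'^2)$. So the gain increases by at least
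\[
(4-o(1))\,\lambda\ell^2\tau' .
\]
The cost on $I$ is unchanged. On $I'$, Lemma~\ref{lem:costate} and~\eqref{eq:long} give $|w_I^2-\nu|=\frac12\Gamma\ell+o(\ell)$. Thus the new cost there is
\[
D_{I'}(v')=(1+o(1))\,\tfrac18H\Gamma^2\ell^2\tau'=(3+o(1))\,\lambda\ell^2\tau' .
\]
For the remainder in~\eqref{eq:inc}, we have $\|W'-W\|_1\le C\ell\tau'$ and $\|v'-v\|_1^2\le C\tau'\big(D_{I'}(v)+D_{I'}(v')\big)$. Altogether, $J$ increases by at least
\[
(1-o(1))\,\lambda\ell^2\tau'+(1-C\tau')D_{I'}(v)>0,
\]
which contradicts maximality.

So the long echoes follow one another without gaps, starting from $t=0$. Together with Step~1 and~\eqref{eq:long}, this proves Proposition~\ref{prop:structure}.\qed

\section{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

For the upper bounds, take a solution of~\eqref{eq:J}, keep its first $N$ echoes, and put $s=T-t_N$. On $E=[t_N;T]$, replace it by $N$ standard echoes of equal length. This gives a partition of $[0;T]$ into $2N$ Hahn echoes. By Lemma~\ref{lem:compare}, \eqref{eq:law}, \eqref{eq:DG} and~\eqref{eq:standard}, the loss in $J$ is at most
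\[
G_E(W)+2D_E(v')\le C\big(s^{2m+1}+s^3N^{-2}\big).
\]
If $m=1$, then $s\le(1-\varepsilon/2)^N$. If $m\ge2$, then $s$ has order $N^{-1/(m-1)}$, and both terms have order $N^{-(2m+1)/(m-1)}=N^{-\alpha}$. Replacing $N$ by $\lfloor N/2\rfloor$ gives the upper bounds.

For the lower bounds, let $(W,v)$ maximize $J$ over $\E_N$. Call an interval $(t;t+\tau)$ of its partition \emph{excessive} if $\tau\ge4\ell(t)$. Replace the pair by $(0,\nu)$ on all excessive intervals. The new pair lies in $\E$, so Lemma~\ref{lem:compare} and~\eqref{eq:DG} give
\begin{equation}\label{eq:excess}
J^*-J_N\ge\frac\lambda3\sum_{I\ \mathrm{excessive}}|I|^3 .
\end{equation}

Let $m=1$. The last interval is excessive, since $4\varepsilon<1$. An interval that is not excessive multiplies the remaining time by a factor greater than $1-4\varepsilon$. Hence the first excessive interval has length at least $4\varepsilon(1-4\varepsilon)^NT$, and~\eqref{eq:excess} gives the exponential bound.

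Let $m\ge2$, and let $N$ be so large that $s=N^{-1/(m-1)}\le T$. The intervals shorter than $s^m/2=s/(2N)$ have total length at most $s/2$. So the intervals of length $\tau\ge s^m/2$ that meet $[T-s;T]$ have total length at least $s/2$. For each of them,
\[
\ell(t)\le\varepsilon(s+\tau)^m\le3\cdot2^m\varepsilon\,\tau,
\]
so all of them are excessive when $\varepsilon$ is small. By~\eqref{eq:excess},
\[
J^*-J_N\ge\frac\lambda3\cdot\frac s2\cdot\frac{s^{2m}}4=\frac\lambda{24}N^{-\alpha}.
\]
This completes the proof.\qed

\end{document}
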